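# Controllability of a Satellite with Magnetic and Air Drag Torques: A Short Proof of an Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short controllability proof for the linearized attitude model of Sutherland, Kolmanovsky, and Girard. The model describes a rigid satellite with drag panels and unconstrained magnetic torque rods, on a circular orbit in a tilted dipole field. Controllability fails exactly when some nonzero unforced motion stays parallel to the field. Whether such a motion exists is decided by examining scalar equations at two points of the orbit, without a controllability matrix or a determinant. Off the magnetic Equator, the model is controllable unless three explicit equalities hold together. These equalities are compatible with the hypotheses of the original theorem, which is therefore false as printed. Its conclusion is proved here in every case in which it is true.

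## I. Nomenclature

| Symbol | Meaning |
|---|---|
| $\phi,\theta,\psi$ | Roll, pitch, and yaw angles |
| $\mathbf q$ | Attitude vector $[\phi,\theta,\psi]^T$ |
| $\omega_1,\omega_2,\omega_3$ | Deviations of the angular velocity from equilibrium |
| $\mathbf J$ | Principal inertia matrix $\operatorname{diag}(J_1,J_2,J_3)$ |
| $g$ | Gyroscopic coefficient $J_1-J_2+J_3$ |
| $\Gamma$ | Drag panel coefficient |
| $n,\ T$ | Mean motion and orbital period $2\pi/n$ |
| $i_m$ | Inclination to the magnetic Equator |
| $\mathbf b$ | Magnetic field |
| $\mathbf u,\ \boldsymbol\tau$ | Control input and magnetic torque |
| $\Pi(t)$ | Orthogonal projection onto the plane normal to $\mathbf b(t)$ |

## II. Introduction

The subject of this paper is the controllability of a satellite that points along its orbital track by means of torque rods and passive drag panels. The rods supply no torque about the local field direction, so only two axes are actuated at any instant. The question is whether the turning of the field along the orbit makes up for the missing axis. Sutherland, Kolmanovsky, and Girard [1] studied this question for a 2U cubesat, and their Theorem 1 lists three conditions as sufficient for controllability of the linear time-varying (LTV) model.

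Several approaches to magnetic controllability are available. For nonlinear models, Bhat [2] gave sufficient conditions in a time-varying field, and Yevgenieva, Zuyev, and Kalosha [3] treated equatorial orbits. For a linear model without drag, Yang [4] differentiated the input matrix twice, assembled a $6\times9$ controllability matrix, and evaluated a $6\times6$ minor at a quarter of the orbit. The argument in [1] adapts that calculation to drag panels. Morozov and Kalenova studied controllability by reducing the periodic system to an auxiliary time-invariant one, first without aerodynamic torques [5] and then with them [6]. I have not compared their conditions with those below, and I claim no priority for the exceptional parameter values.

The contribution here is a simpler proof, which needs neither a rank computation nor an auxiliary system. It starts from the classical duality criterion of Kalman [7], which is reproved in the form required. Two constants $\alpha$ and $\beta$ measure how far the field itself is from solving the unforced roll and yaw equations. If controllability fails on an inclined orbit, then the equations at $t=0$ and $t=T/4$ give
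$$
\beta=(1+Q)\alpha,\qquad \alpha=(1+P)\beta,
$$
with $P,Q>0$. Both constants must therefore vanish. The use of the instant $T/4$ comes from [4]. Pairing it with $t=0$ yields a necessary and sufficient condition, and it handles polar orbits, where the minor used in [1] and [4] is zero. It also exposes an exceptional set on which the statement in [1] fails.

Section III records the model. Section IV states the criterion and compares it with the theorem of [1], and Section V concludes. Appendix A puts the equations in second-order form, and Appendix B contains the proof.

## III. Equations of Motion

### A. Linearized Kinematics and Dynamics

The satellite is a rigid body on a circular orbit. Its principal moments $J_1,J_2,J_3$ are positive. As for every rigid body,
$$
g:=J_1-J_2+J_3=2\int \xi_2^2\,dm\ \ge 0, \tag{1}
$$
where $\xi_2$ is the coordinate along the second principal axis.

The equations are linearized about the attitude in which the principal axes coincide with the local-vertical/local-horizontal frame. The kinematics are
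$$
\dot\phi=n\psi+\omega_1,\qquad \dot\theta=\omega_2,\qquad \dot\psi=-n\phi+\omega_3, \tag{2}
$$
and the dynamics are
$$
\begin{aligned}
J_1\dot\omega_1&=(J_3-J_2)(3n^2\phi+n\omega_3)+\tau_1,\\
J_2\dot\omega_2&=n^2\big(3(J_3-J_1)+\Gamma\big)\theta+\tau_2,\\
J_3\dot\omega_3&=n^2\Gamma\psi+n(J_2-J_1)\omega_1+\tau_3.
\end{aligned} \tag{3}
$$
These are the six rows of the state matrix (31) of [1], that is, of its matrix (17) with the drag terms (30) added. The panels of [1] give $\Gamma\le0$, but any real $\Gamma$ is allowed here.

### B. Magnetic Torque

As in [1], the field is the tilted dipole approximation of Psiaki [8],
$$
\mathbf b(t)=\frac{\mu_f}{a^3}
\begin{bmatrix}\cos(nt)\sin i_m\\ -\cos i_m\\ 2\sin(nt)\sin i_m\end{bmatrix}, \tag{4}
$$
with dipole strength $\mu_f>0$ and orbital radius $a$. This vector never vanishes. An input $\mathbf u\in\mathbb R^3$ produces the torque
$$
\boldsymbol\tau=\frac{\mathbf b\times(\mathbf b\times\mathbf u)}{\mathbf b^T\mathbf b}=-\Pi(t)\,\mathbf u. \tag{5}
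$$
The available torques are thus exactly those perpendicular to $\mathbf b(t)$. The same is true if the dipole moment $\mathbf m$ is taken as the input, with $\boldsymbol\tau=\mathbf m\times\mathbf b$.

## IV. LTV Controllability

### A. The Criterion

The system is *controllable on* $[t_0,t_1]$ if every state at time $t_0$ can be driven to zero at time $t_1$ by a continuous input. No bound is imposed on the input.

**Theorem 1:** Let $J_1,J_2,J_3>0$ be the principal moments of a rigid body, and let $\Gamma\in\mathbb R$. The system (2)–(5) is controllable on $[0,T]$ if and only if both of the following hold:

1) The orbit is not in the plane of the magnetic Equator, that is, $\sin i_m\neq0$.

2) At least one of the following three equalities fails:
$$
J_1=2(J_2-J_3),\qquad \Gamma=-\tfrac34J_1,\qquad (5J_1-4J_3)\cos i_m=0. \tag{6}
$$

The same criterion applies on every interval $[t_0,t_1]$ with $t_0<t_1$.

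Appendix B gives the proof. Without panels, $\Gamma=0$ and the second equality fails, so the model is controllable for every rigid body on every inclined orbit. For the cubesat of [1], $J_1=3654338$ and $2(J_2-J_3)=494174$ in g·mm². The first equality fails, so that model is controllable on every inclined orbit, whatever the panel area, panel angle, or air density.

### B. Comparison with the Original Conditions

Theorem 1 of [1] asserts controllability on $[0,T]$ when $\sin i_m\ne0$ and
$$
J_2\neq J_3,\qquad J_3\big(6(J_3-J_1)+2\Gamma\big)\neq J_2\,(J_1-J_2+J_3-2\Gamma). \tag{7}
$$
Outside the set (6), the theorem above gives this conclusion without either inequality in (7). On the set (6), the conclusion is false, and (7) does not exclude that set.

For example, in a common unit of inertia, take
$$
(J_1,J_2,J_3,\Gamma)=(4,7,5,-3). \tag{8}
$$
These moments obey the strict triangle inequalities, and $\Gamma$ has the physical sign. The conditions (7) read $7\ne5$ and $0\ne56$, yet (6) holds at every inclination.

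This example can be checked independently of Theorem 1. Choose the unit of time so that $n=1$, and put $X=4\omega_1-8\psi$ and $Z=10\omega_3-2\phi$. Equations (2) and (3) give
$$
\dot X=-Z+\tau_1,\qquad \dot Z=X+2\tau_3,\qquad 7\dot\omega_2=\tau_2.
$$
Hence, for every input,
$$
\frac{d}{dt}\Big[(X\cos t+Z\sin t)\sin i_m-7\omega_2\cos i_m\Big]=\frac{a^3}{\mu_f}\,\mathbf b^T\boldsymbol\tau=0.
$$
A state at which the bracket is nonzero can never be driven to zero.

The discrepancy involves a sign in Appendix C of [1]. The entry $m_{13}$ is evaluated there as a multiple of $J_1-g=J_2-J_3$, whereas its definition gives a multiple of $J_1+g$. The example does not bear on the theorem of [4], whose model has no drag and has the opposite sign of the gyroscopic term.

The smallest possible repair of the statement in [1] is therefore to exclude (6). When $\cos i_m\neq0$, this removes only the positive multiples of (8).

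## V. Conclusion

On an inclined circular orbit, the linearized model of [1] loses controllability only when the dipole field, read as a vector of attitude angles, is itself an unforced motion. This happens exactly on the set (6). The proof uses one integration by parts and an evaluation at two instants. It covers every rigid body with positive principal moments, every drag coefficient, and every time interval of positive length.

## Appendix A

### Second-Order Form of the Equations of Motion

Choose the unit of time so that $n=1$. This changes neither the $J_i$ nor $\Gamma$. By (2),
$$
\omega_1=\dot\phi-\psi,\qquad \omega_2=\dot\theta,\qquad \omega_3=\dot\psi+\phi,
$$
so $(\mathbf q,\dot{\mathbf q})$ may serve as the state. Substitution in (3) gives
$$
\begin{aligned}
J_1\ddot\phi-g\dot\psi+4(J_2-J_3)\phi&=\tau_1,\\
J_2\ddot\theta+k\theta&=\tau_2,\\
J_3\ddot\psi+g\dot\phi+(J_2-J_1-\Gamma)\psi&=\tau_3,
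\end{aligned} \tag{9}
$$
where $k=3(J_1-J_3)-\Gamma$. Apart from $\Gamma$, these are the textbook gravity gradient equations [9]. They have the form
$$
\mathbf J\ddot{\mathbf q}+G\dot{\mathbf q}+K\mathbf q=\boldsymbol\tau, \tag{10}
$$
with $\mathbf J$ and $K$ diagonal and $G^T=-G$.

A *free motion* is a solution $\mathbf y:\mathbb R\to\mathbb R^3$ of (10) with $\boldsymbol\tau=\mathbf 0$. It is analytic, and it is determined by the values of $\mathbf y$ and $\dot{\mathbf y}$ at any one instant.

## Appendix B

### Proof of Theorem 1

**Step 1: Duality.** We first show that *the system is uncontrollable on $[t_0,t_1]$ if and only if some nonzero free motion $\mathbf y$ satisfies $\mathbf y(t)\times\mathbf b(t)=\mathbf 0$ for all real $t$.*

For a free motion $\mathbf y$ and a solution $\mathbf q$ of (10), set
$$
W=(\mathbf J\mathbf y)^T\dot{\mathbf q}-(\mathbf J\dot{\mathbf y}+G\mathbf y)^T\mathbf q.
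$$
Since $\mathbf J$ and $K$ are symmetric and $G$ is skew, differentiation gives Lagrange's identity
$$
\dot W=\mathbf y^T(\mathbf J\ddot{\mathbf q}+G\dot{\mathbf q}+K\mathbf q)-\mathbf q^T(\mathbf J\ddot{\mathbf y}+G\dot{\mathbf y}+K\mathbf y)=\mathbf y^T\boldsymbol\tau. \tag{11}
$$
Because $\mathbf J$ is invertible, each linear functional of the initial state equals $W(t_0)$ for exactly one free motion $\mathbf y$.

If a nonzero $\mathbf y$ is parallel to $\mathbf b$, then (11) shows that $W$ is constant under every input. A state with $W(t_0)\neq0$ then cannot be driven to zero.

Conversely, suppose that the system is uncontrollable. The initial states that can be driven to zero form a proper subspace, so there is a nonzero $\mathbf y$ for which $W(t_0)$ vanishes on all of them. Apply the input $\mathbf u=-\mathbf y$ and solve (10) backward from the zero state at $t_1$. This solution has $W(t_0)=W(t_1)=0$, so (5) and (11) give
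$$
0=\int_{t_0}^{t_1}\mathbf y^T\Pi\,\mathbf y\,dt=\int_{t_0}^{t_1}|\Pi\,\mathbf y|^2\,dt.
$$
Thus $\mathbf y\times\mathbf b$ vanishes on $[t_0,t_1]$. Being analytic, it vanishes everywhere.

**Step 2: Motions parallel to the field.** If $\sin i_m=0$, then $\mathbf b$ lies along the pitch axis. Every free motion in pitch alone is parallel to it, so the system is uncontrollable.

Now let $\sin i_m\ne0$. A smooth motion parallel to $\mathbf b$ has the form
$$
\mathbf y=\lambda(t)\,[\cos t,\ -\cot i_m,\ 2\sin t]^T
$$
with $\lambda$ a smooth scalar function. By the roll, yaw, and pitch rows of (9), in that order, it is a free motion exactly when
$$
(\ddot\lambda+\alpha\lambda)\cos t-P\dot\lambda\sin t=0, \tag{12}
$$
$$
(\ddot\lambda+\beta\lambda)\sin t+Q\dot\lambda\cos t=0, \tag{13}
$$
$$
(J_2\ddot\lambda+k\lambda)\cos i_m=0. \tag{14}
$$
Here the roll row has been divided by $J_1$ and the yaw row by $2J_3$, and
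$$
\alpha=\frac{6(J_2-J_3)-3J_1}{J_1},\qquad \beta=-\frac{3g+2\Gamma}{2J_3},\qquad P=2+\frac{2g}{J_1},\qquad Q=2+\frac{g}{2J_3}.
$$
By (1), $P$ and $Q$ are positive.

**Step 3: Two instants.** Suppose that $\lambda\not\equiv0$ solves (12)–(14). Then $\lambda$ and $\dot\lambda$ have no common zero, since at such an instant $\mathbf y=\dot{\mathbf y}=\mathbf 0$, which forces $\mathbf y\equiv\mathbf 0$.

At $t=0$, equation (13) gives $\dot\lambda=0$, so $\lambda\ne0$. Equation (12) gives $\ddot\lambda=-\alpha\lambda$, and the derivative of (13) gives $(1+Q)\ddot\lambda=-\beta\lambda$. Hence
$$
\beta=(1+Q)\alpha.
$$

At $t=\pi/2$, equation (12) gives $\dot\lambda=0$, so $\lambda\neq0$. Equation (13) gives $\ddot\lambda=-\beta\lambda$, and the derivative of (12) gives $(1+P)\ddot\lambda=-\alpha\lambda$. Hence
$$
\alpha=(1+P)\beta.
$$

Since $(1+P)(1+Q)>1$, it follows that $\alpha=\beta=0$. In particular $\ddot\lambda(0)=0$, and (14) at $t=0$ gives $k\cos i_m=0$. So a nonzero solution requires
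$$
\alpha=\beta=k\cos i_m=0. \tag{15}
$$
Conversely, if (15) holds, then $\lambda\equiv1$ solves (12)–(14). By Step 1, the system on an inclined orbit is uncontrollable exactly when (15) holds.

Finally, $\alpha=0$ means $J_1=2(J_2-J_3)$, or equivalently $g=J_1/2$. Given this, $\beta=0$ means $\Gamma=-\tfrac34J_1$, and then $k=\tfrac34(5J_1-4J_3)$. Thus (15) is the same as (6). ∎

## References

[1] R. Sutherland, I. Kolmanovsky, and A. Girard, "Attitude control of a 2U cubesat by magnetic and air drag torques," arXiv:1707.04959, 2017. Statements and equation numbers cited above refer to this preprint.

[2] S. P. Bhat, "Controllability of nonlinear time-varying systems: Applications to spacecraft attitude control using magnetic actuation," *IEEE Transactions on Automatic Control*, 50(11):1725–1735, 2005.

[3] Ye. Yevgenieva, A. Zuyev, and Ju. Kalosha, "On the controllability of an orbiting satellite model with electromagnetic-only actuation," arXiv:2408.00697, 2024.

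[4] Y. Yang, "Controllability of spacecraft using only magnetic torques," *IEEE Transactions on Aerospace and Electronic Systems*, 52(2):954–961, 2016; arXiv:1507.06963.

[5] V. M. Morozov and V. I. Kalenova, "Satellite control using magnetic moments: Controllability and stabilization algorithms" (in Russian), *Kosmicheskie Issledovaniya*, 58(3):199–207, 2020.

[6] V. M. Morozov and V. I. Kalenova, "Stabilization of satellite relative equilibrium using magnetic moments and aerodynamic forces" (in Russian), *Kosmicheskie Issledovaniya*, 60(3):246–253, 2022.

[7] R. E. Kalman, "Contributions to the theory of optimal control," *Boletín de la Sociedad Matemática Mexicana*, 5:102–119, 1960.

[8] M. L. Psiaki, "Magnetic torquer attitude control via asymptotic periodic linear quadratic regulation," *Journal of Guidance, Control, and Dynamics*, 24(2):386–394, 2001.

[9] B. Wie, *Space Vehicle Dynamics and Control*, AIAA, Reston, VA, 1998.
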